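\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\begin{document}
\title{How Much Independence Do the Stages of a Fork-Join Network Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel processing pipelines pass each job through $h$ fork-join stages of $k$ servers. Known end-to-end delay bounds grow in $\mathcal{O}(h\ln k)$ if the service times of the stages are mutually independent, and in $\mathcal{O}(h\ln(hk))$ otherwise. We ask how much independence the better scaling requires. For renewal arrivals, iid jobs with light-tailed tasks, and utilization below one, we prove that it holds for the mean delay as soon as every four stages are independent. Three are not enough. For exponential tasks with rate $\mu$, fixed $k$, and $h\to\infty$, the worst-case mean delay per stage is asymptotic to $\frac{3}{2\mu}\ln\ln h$ if the stages are pairwise independent, and to $\frac{3}{4\mu}\ln\ln h$ if they are three-wise independent. Both are instances of a first-order formula that is uniform in $h$ and $k$. Our upper bounds follow from a criterion that involves the service times of a single job only. The criterion also yields the exact order of the mean delay in a model where the stages are coupled by nonnegatively correlated Gaussian sequences.
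\end{abstract}

\section{Introduction}
\label{sec:introduction}
A multi-stage fork-join network models a computation that proceeds in rounds. At each of $h$ stages, a job is split into $k$ tasks that queue at $k$ parallel servers, and it moves on when the last of these tasks is done. Different jobs can often be regarded as independent. The stages of one job, however, work on related data, so that their independence is much harder to justify.

For a single stage, delays grow with $\ln k$~\cite{baccelli,rizk}, and the leading constant is known~\cite{schol}. For several stages, dependence matters. Letting a job keep its service time can change the tail decay already for two queues in tandem~\cite{lelarge}. For $h$ queues with exponential service times, it raises the end-to-end delay from order $h$ to order $h\ln h$~\cite{burchard}. Extremal couplings of last passage percolation, with only the marginals prescribed, are studied in~\cite{meilijson}.

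Our starting point is the work of Fidler, Walker, and Jiang~\cite{fwj}. They represent the network as a max-plus server and derive delay bounds in $\mathcal{O}(h\ln k)$ for mutually independent stages. This improves the bound $\mathcal{O}(h\ln(hk))$ of Fidler and Jiang~\cite{fj}, which needs no assumption on the joint distribution of the stages. They also report superlinear growth in simulations where tasks keep their service times. Here and below, $\mathcal{O}(h\ln k)$ is read as $\mathcal{O}(h)$ for $k=1$.

These two results leave a wide gap in the assumptions. Mutual independence concerns all $h$ stages at once, whereas a trace typically permits testing a few stages at a time. Suppose that every set of $d$ stages is independent. What does this imply for the end-to-end delay? For fixed $d$, we know of no earlier bound of smaller order than that of~\cite{fj}.

We answer this question for independent and identically distributed (iid) jobs and renewal arrivals. Tab.~\ref{tab:main} shows the result for exponential tasks and fixed $k$. Four-wise independence guarantees linear growth, and it is the least degree that does so. Pairwise and three-wise independence give an intermediate scaling $h\ln\ln h$, with different constants. Th.~\ref{th:sharp} states the result jointly in $h$ and $k$. The upper bounds are non-asymptotic and apply to all light-tailed task distributions.

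\begin{table}
\centering
\caption{Worst-case mean delay per stage for iid jobs, exponential tasks with unit mean, fixed $k$, fixed utilization below one, and $h\to\infty$}
\label{tab:main}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Independence of the stages & Delay per stage\\
\hline
none & $(1+o(1))\ln h$\\
pairwise & $(\frac32+o(1))\ln\ln h$\\
three-wise & $(\frac34+o(1))\ln\ln h$\\
four-wise or more & bounded\\
\hline
\end{tabular}
\end{table}

Two lines of research outside queueing theory are close to ours. First, thresholds in the degree of independence are known for hashing with linear probing~\cite{pagh,patrascu} and for the maximum of a random walk~\cite{narayanan}. The counterexamples in~\cite{patrascu,narayanan} mix distributions so that their correlations cancel, and we use the same principle. Second, Ganguly, Ginsburg, and Nam~\cite{ggn} proved a lower bound of order $n(\ln n)^{3/4}/\ln\ln n$ for last passage percolation on an $n\times n$ grid of iid weights with inverse-square tails. Baslingker, Spivak, and Vir\'ag~\cite{bsv} showed that the mean has exact order $n(\ln n)^{3/4}$. Our weights are light-tailed and dependent, so these theorems do not apply. We find, however, that pairwise and three-wise independence allow runs of slow stages whose lengths are critical in the same sense. The constants in Tab.~\ref{tab:main} derive from this exponent $3/4$. Our lower bound adapts the idea of~\cite{ggn} to build a path scale by scale while controlling its slope.

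Sec.~\ref{sec:bounds} introduces the model and derives the upper bounds. Sec.~\ref{sec:lower} constructs pairwise and three-wise independent networks with large delays. Sec.~\ref{sec:exponential} combines both for exponential tasks and adds a model with correlated stages. Sec.~\ref{sec:conclusions} concludes. The two longer proofs are deferred to the appendix.

\section{Networks with Dependent Stages}
\label{sec:bounds}
In this section, we bound the sojourn time in terms of the time that one job needs to cross a range of stages of an empty network. We then evaluate this bound under limited independence.

\subsection{Notation and Network Model}
We follow the notation of~\cite{fwj}. The network is initially empty and all servers are first-in first-out. Job $n\ge1$ arrives at time $A(n)$, and $A(m,n)=A(n)-A(m)$. Its task at server $i\in[1,k]$ of stage $j\in[1,h]$ has service time $Q_i^j(n)\ge0$. We call $\mathbf{Q}^j(n)=(Q_1^j(n),\dots,Q_k^j(n))$ a \emph{stage vector}. The following assumptions hold throughout.
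\begin{itemize}
\item The inter-arrival times are iid with mean $1/\lambda\in(0,\infty)$ and independent of the service times.
\item The arrays $(\mathbf{Q}^1(n),\dots,\mathbf{Q}^h(n))$ are iid in $n$. Their entries may be dependent.
\item Each task is distributed like a random variable $Q$, and we write $\rho_Q(\theta)=\frac1\theta\ln\E[e^{\theta Q}]$.
\end{itemize}
We call $\theta>0$ \emph{admissible} if $\rho_Q(\theta)<1/\lambda$. Such a $\theta$ exists if $Q$ has a finite exponential moment and the utilization $\lambda\E[Q]$ is below one.

\begin{definition}[Limited independence]
The stages are $d$-wise independent if any $d$ or fewer of the stage vectors of a job are mutually independent.
\end{definition}
Since jobs are independent, this is the same as requiring that the entire service processes of any $d$ stages are independent. The case $d=1$ imposes no restriction.

By~\cite[Lems.~2 and 5]{fwj}, which hold for every sample path, the end-to-end sojourn time of job $n$ is
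\begin{equation}
T(n)=\max\Biggl\{\sum_{j=1}^h S^j(\nu^{j-1},\nu^j)-A(\nu^0,n)\Biggr\},
\label{eq:paths}
\end{equation}
where $S^j(m,m')=\max_{i\in[1,k]}\sum_{\nu=m}^{m'}Q_i^j(\nu)$ and the maximum is over all \emph{paths} $1\le\nu^0\le\nu^1\le\dots\le\nu^h=n$.

Let $M^j(n)=\max_iQ_i^j(n)$. For any jobs $1\le m^1\le\dots\le m^h\le n$, the path with $\nu^0=1$ and $\nu^j=m^j$ for $1\le j<h$ gives
\begin{equation}
T(n)\ge\sum_{j=1}^hM^j(m^j)-A(1,n).
\label{eq:chain}
\end{equation}
For an interval $I$ of $\ell$ consecutive stages, define
\begin{equation*}
\bar M_I(n)=\frac1\ell\sum_{j\in I}M^j(n).
\end{equation*}
This is the average time per stage that job $n$ spends in $I$ if it never has to wait. We omit $n$ when only the distribution matters.

\subsection{A Bound from Single-Job Statistics}
A path can choose among about $\ell$ jobs to cross $\ell$ stages, at a constant cost per stage in the arrival term of~\eqref{eq:paths}. This suggests that the values of $\bar M_I$ that have probability about $1/\ell$ determine the delay. A safety margin is needed because a path can combine many lengths $\ell$. To state it, let
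\begin{equation}
K=2+\log_2h,\qquad \Gamma=K^{3/2}\ln K .
\label{eq:gamma}
\end{equation}

\begin{theorem}[Single-job criterion]
\label{th:criterion}
Let $\theta$ be admissible and $\zeta>0$. There are constants $\eta_0\in(0,1)$ and $C$, depending only on $\theta$, $\rho_Q(\theta)$, $\zeta$, and the inter-arrival distribution, with the following property. Suppose that $c\ge0$ satisfies
\begin{equation}
\Prob[\bar M_I>c+z]\le\frac{\eta_0\,e^{-\zeta z}}{\ell\min\{\ell,\Gamma\}}
\label{eq:criterion}
\end{equation}
for all $z\ge0$, all $\ell\in[1,h]$, and all intervals $I$ of $\ell$ stages. Then, for $n\ge1$ and $y\ge0$,
\begin{equation*}
\Prob\left[\frac{T(n)}{h}>\max\left\{\frac{\ln k}{\theta},c\right\}+C(1+y)\right]\le3e^{-y}.
\end{equation*}
\end{theorem}
We prove the theorem in the appendix. Integration over $y$ gives the same bound for $\E[T(n)]/h$, with $C(1+y)$ replaced by $4C$. Apart from~\eqref{eq:criterion}, nothing is assumed about the dependence among the $hk$ tasks of a job. The price is that $y$ is charged at every stage, whereas the bound of~\cite{fwj} for independent stages charges it once.

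\subsection{Limited Independence}
With $\Gamma$ from~\eqref{eq:gamma}, define $g_1=h\Gamma$, $g_2=\Gamma$, $g_3=\sqrt\Gamma$, and $g_d=1$ for $d\ge4$.

\begin{corollary}[$d$-wise independent stages]
\label{cor:dwise}
Let the stages be $d$-wise independent, let $\theta$ be admissible, and let $\Prob[Q>x]\le\alpha e^{-\mu x}$ for $x\ge0$, where $\alpha\ge1$ and $\mu>0$. For $n\ge1$ and $y\ge0$, with probability at least $1-3e^{-y}$,
\begin{equation*}
\frac{T(n)}{h}\le\max\left\{\frac{\ln k}{\theta},\frac{\ln(kg_d)}{\mu}\right\}+C(1+y).
\end{equation*}
The constant $C$ depends only on $\theta$, $\rho_Q(\theta)$, $\alpha$, $\mu$, and the inter-arrival distribution.
\end{corollary}
\begin{proof}
Take $x$ such that $u=\alpha ke^{-\mu x}\le1$, and let $Z^j=\mu[M^j-x]^+$. The union bound gives $\Prob[Z^j>z]\le ue^{-z}$, and hence $\E[(Z^j)^r]\le r!\,u$. Since $Z^j\ge0$, its central moments of orders two, three, and four are at most $2u$, $6u$, and $25u$.

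Let $\bar Z$ be the average of $Z^j$ over an interval $I$ of $\ell$ stages, and $m=\E[\bar Z]\le u$. The event $\bar M_I>x+2/\mu$ implies $\bar Z>2$ and thus $\bar Z-m>1$. Denote its probability by $p$. Markov's inequality gives $p\le u$ for $d=1$, and Chebyshev's inequality gives $p\le2u/\ell$ for $d=2$. For $d=3$, we use that $\bar Z\ge0$ to obtain
\begin{align*}
p&\le\E[\bar Z(\bar Z-m)^2]\\
&=\E[(\bar Z-m)^3]+m\E[(\bar Z-m)^2]\le\frac{6u}{\ell^2}+\frac{2u^2}{\ell}.
\end{align*}
For $d\ge4$,
\begin{equation*}
p\le\E[(\bar Z-m)^4]\le\frac{25u\ell+3(2u\ell)^2}{\ell^4}\le\frac{37u}{\ell^2}.
\end{equation*}
Now take $\eta_0$ from Th.~\ref{th:criterion} with $\zeta=\mu$, and set
\begin{equation*}
c=\frac{\ln(37\alpha kg_d/\eta_0)+2}{\mu},\qquad x=c+z-\frac2\mu .
\end{equation*}
Then $u=\eta_0e^{-\mu z}/(37g_d)$, and each of the four estimates implies~\eqref{eq:criterion}.
\end{proof}
The tail assumption always holds with $\mu=\theta$ and $\alpha=\E[e^{\theta Q}]$. Hence, for four-wise independent stages, the mean and every fixed quantile of the sojourn time are in $\mathcal{O}(h\ln k)$.

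\section{Pairwise and Three-Wise Independent Networks}
\label{sec:lower}
Next, we show that the powers of $\ln h$ in $g_2$ and $g_3$ cannot be reduced. We first construct a binary sequence that marks the stages at which a job is slow. Then we show that a path can run through slow stages almost all the way.

\subsection{Patterns of Slow Stages}
Let $R\ge2$ be an integer and $q=1/R$. For $p\ge0$, a \emph{level-$p$ block} is a set of stages $\{rR^p+1,\dots,(r+1)R^p\}$ with integer $r\ge0$. The \emph{level-$p$ pattern} $\chi_p$ is generated as follows. Independently in each level-$(p+1)$ block, select one of its $R$ level-$p$ blocks uniformly at random. Set $\chi_p(j)=1$ on the selected blocks and $\chi_p(j)=0$ elsewhere. We define patterns for all $j\ge1$ and later keep the first $h$ entries.

A single pattern is strongly dependent. A suitable mixture of patterns conceals this.

\begin{lemma}[Mixtures of patterns]
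\label{lem:patterns}
For $d\in\{2,3\}$, there is a $d$-wise independent sequence $(B^j)_{j\ge1}$ of Bernoulli variables with mean $q$ whose distribution is a mixture that contains, for each $p\ge2$, the distribution of $\chi_p$ with a weight $\omega_p$ such that
\begin{equation*}
q^{p+d-2}/9\le\omega_p\le q^p .
\end{equation*}
\end{lemma}
\begin{proof}
All components below have mean $q$ at every stage. It therefore suffices to show that $\E[\prod_{j\in J}(B^j-q)]=0$ whenever $2\le|J|\le d$.

Let $j\ne j'$, and let $t\ge1$ be the level of the smallest block that contains both. The covariance $\gamma_p$ of $\chi_p(j)$ and $\chi_p(j')$ is $q(1-q)$ for $p\ge t$, it is $-q^2$ for $p=t-1$, and it is zero for $p<t-1$. Consequently,
\begin{equation}
\sum_{p\ge p_0}q^p\gamma_p=
\begin{cases}0&\text{if }t>p_0,\\ q^{p_0+1}&\text{if }t\le p_0.\end{cases}
\label{eq:telescope}
\end{equation}
For $d=2$, take $B=\chi_p$ with probability $(1-q)q^p$ for $p\ge0$, and apply~\eqref{eq:telescope} with $p_0=0$.

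For $d=3$, we use three kinds of components.
\begin{itemize}
\item[a)] With weight $\kappa q^{p+1}$ for $p\ge2$, let $B=\chi_p$.
\item[b)] With weight $\kappa q^{p-2}$ for $p\ge2$, draw $\chi_p$ and then draw the $B^j$ independently with means $q-q(\chi_p(j)-q)$. These means lie in $\{q^2,q+q^2\}\subset[0,1]$.
\item[c)] With weight $3\kappa(1+q)^2$, treat the level-2 blocks independently. In each, set $B^j=1$ on a uniformly chosen subset of size $R+X$ and $B^j=0$ elsewhere. Here, $X=R$ and $X=-R$ have probability $(1-q)/(3R)$ each, and $X=0$ otherwise.
\end{itemize}
Normalization gives $1/\kappa=(1+q^3)/(1-q)+3(1+q)^2\in[1,9]$, so that $\omega_p=\kappa q^{p+1}$ has the required size.

Consider a block of component c). Write $L=R^2$ and $\sigma^2=q(1-q)$, and let $e_2$ and $e_3$ be the centered mixed moments of two and three distinct entries. We have $X=\sum_j(B^j-q)$ and $(B^j-q)^2=(1-2q)(B^j-q)+\sigma^2$. Expanding $\E[X^2]=\frac23L\sigma^2$ and $\E[X^3]=0$, and dividing by $L$, yields
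\begin{align*}
\tfrac23\sigma^2&=\sigma^2+(L-1)e_2,\\
0&=(1-2q)\bigl(\sigma^2+3(L-1)e_2\bigr)+(L-1)(L-2)e_3 .
\end{align*}
Thus $e_2=-\sigma^2/(3(L-1))=-q^3/(3(1+q))$ and $e_3=0$. Moments of order two or three that involve several blocks vanish, since some block then contributes a single centered factor.

The third moments of b) are $-q^3$ times those of a), so the weighted terms cancel at each level. The covariances of b) are $q^2$ times those of a). Together, a) and b) thus contribute the covariance $\kappa(1+q)\sum_{p\ge2}q^p\gamma_p$. By~\eqref{eq:telescope}, this is zero for $t>2$ and $\kappa(1+q)q^3$ for $t\le2$. In the latter case, it cancels the contribution $3\kappa(1+q)^2e_2$ of c).
\end{proof}

\subsection{Sojourn Time Lower Bound}
To obtain service times, fix any distribution of a stage vector whose maximum $M$ has a continuous distribution function. Choose $x$ with $\Prob[M>x]=q$. Each job draws its own sequence $B$. Given $B$, its stage vectors are drawn independently, conditioned on $M^j>x$ if $B^j=1$ and on $M^j\le x$ otherwise. The stage vectors then have the prescribed distribution and are $d$-wise independent.

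\begin{theorem}[Lower bound]
\label{th:lower}
Let $d\in\{2,3\}$ and $\frac12<\beta<\frac{3}{2(d-1)}$. Fix a stage vector distribution as above, and let $x_h$ satisfy $\Prob[M>x_h]=(\ln h)^{-\beta}$. For all large $h$, there is a network with this stage vector distribution and $d$-wise independent stages for which
\begin{equation*}
T(h+1)\ge h\,x_h\Phi_h-A(1,h+1),
\end{equation*}
where $\Phi_h\in[0,1]$ is random and $\E[\Phi_h]\to1$ as $h\to\infty$. The threshold for $h$ and the distribution of $\Phi_h$ do not depend on $k$ or on the stage vector distribution.
\end{theorem}
The proof is in the appendix. The variable $\Phi_h$ is the fraction of stages at which a suitable path meets a slow job. In this network, the service processes of any $d$ stages have exactly the same joint distribution as in the independent case. Nevertheless, for a fixed stage vector distribution with unbounded support, $x_h\to\infty$ and the delay is superlinear with probability tending to one.

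\section{Networks with Exponential Tasks}
\label{sec:exponential}
In this section, each stage vector consists of $k$ iid exponential service times with parameter $\mu>\lambda$. The arrivals remain a general renewal process. We write $H_k$ for the $k$th harmonic number, so that $\E[M]=H_k/\mu$.

\subsection{Worst-Case Delay}
The function $\rho_Q(\theta)$ increases from $1/\mu$ to infinity on $(0,\mu)$. The admissible parameters are therefore those below the unique $\theta^*\in(0,\mu)$ with
\begin{equation}
\ln\frac{\mu}{\mu-\theta^*}=\frac{\theta^*}{\lambda}.
\label{eq:thetastar}
\end{equation}
Let $T_d^*(h,k)$ be the supremum of $\E[T(n)]$ over all $n$ and all networks of this section that have $d$-wise independent stages. Define
\begin{equation*}
\Delta_d(h,k)=\max\left\{\frac{\ln k}{\theta^*},\frac{\ln k+\phi_d(h)}{\mu}\right\},
\end{equation*}
where
\begin{equation*}
\phi_1(h)=\ln h,\quad\phi_2(h)=\tfrac32\ln\ln h,\quad\phi_3(h)=\tfrac34\ln\ln h,
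\end{equation*}
and $\phi_d(h)=0$ for $d\ge4$.

\begin{theorem}[Worst-case delay]
\label{th:sharp}
For each $\varepsilon\in(0,1)$, there is a constant $C$, depending only on $\varepsilon$, $\mu$, and the inter-arrival distribution, such that for all $h\ge3$, $k\ge1$, and $d\ge1$
\begin{equation*}
\left|\frac{T_d^*(h,k)}{h}-\Delta_d(h,k)\right|\le\varepsilon\Delta_d(h,k)+C.
\end{equation*}
In particular, $T_d^*(h,k)\sim h\Delta_d(h,k)$ whenever $\Delta_d(h,k)\to\infty$.
\end{theorem}
\begin{proof}
For the upper bound, apply Cor.~\ref{cor:dwise} with $\alpha=1$ and $\theta=\theta^*/(1+\varepsilon)$, integrate over $y$, and use $\ln g_d\le(1+\varepsilon)\phi_d(h)+C$.

For the lower bound, we treat the two terms of $\Delta_d$ separately. Take the path $\nu^j=1+j(N-1)$ with $n=\nu^h$. For any dependence between the stages, \eqref{eq:paths} gives
\begin{equation*}
\E[T(n)]/h\ge\E\Bigl[\max_{i\in[1,k]}E_i\Bigr]-N/\lambda,
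\end{equation*}
where the $E_i$ are iid Erlang-$N$ variables. Let $z=1/(\mu-\theta^*)>1/\mu$. By Cram\'er's theorem, $\Prob[E_1\ge Nz]=e^{-N(J+o(1))}$ as $N\to\infty$, where by~\eqref{eq:thetastar}
\begin{equation*}
J=\mu z-1-\ln(\mu z)=\theta^*(z-1/\lambda)>0 .
\end{equation*}
For $N=\lfloor(1-\varepsilon/2)(\ln k)/J\rfloor$ and $k\to\infty$, we have $k\Prob[E_1\ge Nz]\to\infty$, so that $\E[\max_iE_i]\ge(1-o(1))Nz$. Thus $T_d^*/h\ge(1-\varepsilon)(\ln k)/\theta^*$ for large $k$, uniformly in $h$. Bounded $k$ are absorbed by $C$.

It remains to show $T_d^*/h\ge(1-\varepsilon)(\ln k+\phi_d(h))/\mu-C$. For $d\ge4$, and for bounded $h$, this follows from $\E[T(1)]=hH_k/\mu$. For $d=1$, let each job have the same vector at all stages. Using the slowest of the first $h$ jobs at all stages in~\eqref{eq:chain} gives $\E[T(h)]/h\ge H_{hk}/\mu-1/\lambda$.

For $d\in\{2,3\}$, we apply Th.~\ref{th:lower}. Since
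\begin{equation*}
1-(\ln h)^{-\beta}=(1-e^{-\mu x_h})^k\le\exp(-ke^{-\mu x_h}),
\end{equation*}
we have $ke^{-\mu x_h}\le2(\ln h)^{-\beta}$ for large $h$. Hence
\begin{equation*}
\frac{T_d^*}{h}\ge\E[\Phi_h]\,\frac{\ln k+\beta\ln\ln h-\ln2}{\mu}-\frac1\lambda .
\end{equation*}
Choosing $\beta$ close to $3/(2(d-1))$ and then $h$ large completes the proof.
\end{proof}

\paragraph*{Wide networks}
The proof shows that every network of this section, including the one with independent stages, attains at least the first term of $\Delta_d$ to first order. Hence, as $k\to\infty$, no dependence between the stages changes the leading term of $\sup_n\E[T(n)]$ as long as
\begin{equation*}
h\le k^{\mu/\theta^*-1}.
\end{equation*}
For $h=k^a$ with any larger exponent $a$, identical service times at all stages do change it. The critical exponent is about $0.26$, $0.88$, and $4.2$ at utilizations $0.5$, $0.7$, and $0.9$.

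\subsection{Correlated Stages}
The stages in Th.~\ref{th:lower} are uncorrelated, and yet the delay is superlinear. Conversely, the delay can be linear although correlations decay very slowly. Let $(G_i^j)_{j\ge1}$ and $(\tilde G_i^j)_{j\ge1}$ for $i\in[1,k]$ be $2k$ independent stationary Gaussian sequences with zero mean, unit variance, and correlation function $r(t)\ge0$. For each job independently, set
\begin{equation}
Q_i^j=\frac{(G_i^j)^2+(\tilde G_i^j)^2}{2\mu}.
\label{eq:gaussian}
\end{equation}
The tasks are exponential with parameter $\mu$, and $Q_i^j$ and $Q_i^{j+t}$ have correlation $r(t)^2$. Let $s_\ell\le1$ be the variance of the average of $G_1^1,\dots,G_1^\ell$, and $s^*=\max_{\ell\le h}s_\ell\ln\ell$.

\begin{corollary}[Correlated stages]
\label{cor:gaussian}
For the service times~\eqref{eq:gaussian},
\begin{equation*}
\sup_n\E[T(n)]=\Theta\bigl(h(1+\ln k+s^*)\bigr),
\end{equation*}
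with constants that depend only on $\mu$ and the inter-arrival distribution. If $k$ is fixed and $r(t)$ is non-increasing for $t\ge0$, the growth is linear in $h$ if and only if $r(t)\ln t$ is bounded as $t\to\infty$.
\end{corollary}
\begin{proof}
For an interval $I$ of $\ell$ stages, $F=(2\mu\bar M_I)^{1/2}$ is a norm of the underlying Gaussian vector, and it is at most $\ell^{-1/2}$ times the Euclidean norm. The largest eigenvalue of the covariance matrix of this vector is at most
\begin{equation*}
\sum_{|t|<\ell}r(t)\le\frac1\ell\sum_{|t|<2\ell}(2\ell-|t|)r(t)=4\ell s_{2\ell}\le4\ell s_\ell .
\end{equation*}
Thus $F$ is a $2\sqrt{s_\ell}$-Lipschitz function of iid standard normal variables. Gaussian concentration~\cite[Th.~5.6]{blm} gives $\Prob[F>\E[F]+\sqrt x]\le e^{-x/(8s_\ell)}$ for $x\ge0$. Since $\E[F]\le\sqrt{2H_k}$, it follows that
\begin{equation*}
\Prob[\mu\bar M_I>2H_k+x]\le e^{-x/(8s_\ell)}.
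\end{equation*}
For $x=16s^*+8\ln(1/\eta_0)+\mu z$, this is at most $\eta_0\ell^{-2}e^{-\mu z/8}$. Th.~\ref{th:criterion} with $\zeta=\mu/8$ gives the upper bound.

For the lower bound, $2\mu\bar M_I$ is at least the sum of the squares of the averages of $G_1^j$ and $\tilde G_1^j$ over $I$. Hence $\bar M_I$ dominates an exponential variable with mean $s_\ell/\mu$. Take $\lfloor h/\ell\rfloor$ consecutive intervals $I$ of $\ell$ stages. On each, use in~\eqref{eq:chain} the job $\nu\in I$ that maximizes $\bar M_I(\nu)$. This gives $\E[T(h)]/h\ge s_\ell(\ln\ell)/(2\mu)-1/\lambda$. Together with $\E[T(1)]/h=H_k/\mu$, the order follows.

The last statement follows from $r(\ell)\le s_\ell\le\frac2\ell\sum_{t=0}^{\ell-1}r(t)$.
\end{proof}
The boundary $1/\ln t$ is the one known from Berman's condition for the maxima of Gaussian sequences~\cite{berman}.

\section{Conclusions}
\label{sec:conclusions}
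For iid jobs with light-tailed tasks and renewal arrivals, we showed that the $\mathcal{O}(h\ln k)$ scaling of the mean delay needs only four-wise independent stages. For exponential tasks, we determined the worst-case mean delay per stage for every degree of independence, to first order whenever it diverges. Pairwise and three-wise independence do not ensure linear growth, but they reduce the possible loss from a factor $\ln h$ to a factor $\ln\ln h$. The bounds are governed by the upper tail of the time that a single job needs for a range of stages. We did not optimize the additive constants. Our upper bounds use the independence of jobs, and we leave open whether they extend to the general $(\sigma,\rho)$-constrained service processes of~\cite{fwj}.

\section*{Appendix: Proofs}
\subsection*{Proof of Th.~\ref{th:criterion}}
Fix $n$ and let $\delta=(1/\lambda-\rho_Q(\theta))/3>0$. For a path, write $N_j=\nu^j-\nu^{j-1}$ and $N=\sum_jN_j=n-\nu^0$. Stage $j$ is \emph{queued} if $N_j\ge1$ and \emph{solo} if $N_j=0$. A solo stage contributes $M^j(\nu^j)$ to~\eqref{eq:paths}. We estimate the two kinds of stages separately. Below, $C$ denotes constants with the dependence permitted in Th.~\ref{th:criterion}.

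\begin{lemma}[Queued stages]
\label{lem:queued}
With probability at least $1-e^{-y}$, all paths satisfy
\begin{multline*}
\sum_{j\text{ queued}}\Bigl(S^j(\nu^{j-1},\nu^j)-\frac{\ln k}{\theta}\Bigr)\\
\le(\rho_Q(\theta)+\delta)N+Ch(1+y).
\end{multline*}
\end{lemma}
\begin{proof}
Fix a path and let
\begin{equation*}
X^j=S^j(\nu^{j-1},\nu^j)-\rho_Q(\theta)(N_j+1)-(\ln k)/\theta .
\end{equation*}
Bounding the maximum over the servers by a sum shows that $\E[e^{\theta X^j}]\le1$. List the queued stages in increasing order. Two of them that are not neighbors in this list involve disjoint sets of jobs, because the job index strictly increases at a queued stage between them. Hence, the $X^j$ at odd positions are mutually independent, and so are those at even positions. By the Cauchy--Schwarz inequality, their total $X$ satisfies $\E[e^{\theta X/2}]\le1$.

A path is determined by $(N_1,\dots,N_h)$. Summing over these, as in~\cite{fwj}, gives
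\begin{equation*}
\E\Biggl[\sum_{\text{paths}}e^{\theta(X-\delta N)/2}\Biggr]\le(1-e^{-\theta\delta/2})^{-h}.
\end{equation*}
By Markov's inequality, with probability at least $1-e^{-y}$ all paths have $X\le\delta N+\frac2\theta(y-h\ln(1-e^{-\theta\delta/2}))$. The claim follows since $\sum_j(N_j+1)=N+h$.
\end{proof}

The solo stages are harder, because~\eqref{eq:criterion} decays only polynomially in $\ell$. We use that a monotone path is nearly straight at most scales. A path visits the \emph{sites} $(\nu,j)$ with $\nu^{j-1}\le\nu\le\nu^j$, and there are $\Lambda=N+h$ of them. Give a site the coordinates
\begin{equation*}
t=(n-\nu)+(h-j),\qquad s=h-j .
\end{equation*}
The path has exactly one site for each $t\in\{0,\dots,\Lambda-1\}$. It is thus the graph $s=f(t)$ of a function with $f(0)=0$ and increments in $\{0,1\}$. We interpolate $f$ linearly and keep it constant after $\Lambda-1$. Then $\int_0^\infty f'(t)^2\mathrm{d}t=h-1$.

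For $L$ a power of two, let $f_L$ be the linear interpolation of $f$ at the multiples of $L$. Let $b_{L,r}$ be the maximum of $|f-f_L|$ on the $r$th \emph{window} $[(r-1)L,rL]$, and define $D_L^2=\frac1L\sum_{r\ge1}b_{L,r}^2$. The next lemma is an elementary case of a classical square-sum estimate, cf.~\cite{jones}.

\begin{lemma}[Deviation from straight lines]
\label{lem:square}
Every path satisfies $\sum_LD_L^2\le3h$.
\end{lemma}
\begin{proof}
The derivative $f_L'$ is the average of $f'$ over windows of length $L$. The differences $f_{L/2}'-f_L'$ for $L=2,4,\dots$ are therefore orthogonal, and their squared norms $e_L$ sum to at most $h$. On each window of length $L$, the function $f_{L/2}-f_L$ is a tent. A tent of height $\tau$ contributes $4\tau^2/L$ to $e_L$, so the squared heights sum to $Le_L/4$.

Since $f=f_1$, the value $b_{L,r}$ is at most the sum over $L'=2,4,\dots,L$ of the largest absolute height of a tent of length $L'$ in the window. Minkowski's inequality gives
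\begin{equation*}
D_L\le\frac12\sum_{L'=2,4,\dots,L}\sqrt{L'/L}\,\sqrt{e_{L'}} .
\end{equation*}
This is a convolution in $\log_2L$ with a kernel of total mass $1/(2-\sqrt2)<\sqrt3$. Young's inequality completes the proof.
\end{proof}

\begin{lemma}[Solo stages]
\label{lem:solo}
There is $\eta_0\in(0,1)$, depending only on $\delta$ and $\zeta$, such that under~\eqref{eq:criterion}, with probability at least $1-e^{-y}$, all paths satisfy
\begin{equation*}
\sum_{j\text{ solo}}\bigl(M^j(\nu^j)-c\bigr)\le\delta N+Ch(1+y).
\end{equation*}
\end{lemma}
\begin{proof}
\emph{1) Scales.} In this proof, $\ell$ ranges over the powers of two in $[1,h]$. There are at most $K$ of them. An \emph{$\ell$-cell} is a set of sites $\{\nu\}\times I$, where $I=\{r\ell+1,\dots,(r+1)\ell\}\subset[1,h]$ is a dyadic interval. Its \emph{excess} is $[\bar M_I(\nu)-c]^+$.

The solo stages that a path spends at one job form an interval. Its decomposition into maximal dyadic intervals has at most two pieces of each length. Let $V_\ell$ be $\ell$ times the total excess of the pieces of length $\ell$, over all jobs. The sum in the lemma is at most $\sum_\ell V_\ell$.

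Let $w_0\ge4$ be a constant that is chosen in step 4, and set
\begin{gather*}
\eta_0=w_0^{-2},\qquad\eta_\ell=\eta_0/\min\{\ell,\Gamma\},\\
m_\ell=\min\bigl\{\sqrt\ell,\;K\ln K,\;\sqrt{h/\ell}\bigr\}\ge1 .
\end{gather*}
Let $w_\ell$ be the least power of two that is at least $w_0m_\ell$, and $L_\ell=\ell w_\ell$. Then $L_\ell\le2w_0h$. The product $\ell m_\ell$ is increasing, and it at least doubles when $\ell$ is multiplied by four. Hence $L_\ell$ takes each value at most twice, and Lem.~\ref{lem:square} gives
\begin{equation}
\sum_\ell D_{L_\ell}^2\le6h .
\label{eq:squares}
\end{equation}

\emph{2) Tubes.} Fix $\ell$ and abbreviate $w=w_\ell$ and $L=L_\ell$. A \emph{tube} $\mathcal U$ with $W\ge1$ windows is specified by integers $z_0=0,z_1,\dots,z_W$ and $u_1,\dots,u_W$, where $z_r-z_{r-1}$ and $u_r$ lie in $\{0,\dots,w\}$. Let $\hat f$ be the linear interpolation of the points $(rL,z_r\ell)$. The tube consists of the sites with
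\begin{equation*}
(r-1)L\le t<rL,\qquad|s-\hat f(t)|\le(u_r+1)\ell
\end{equation*}
for some $r\in[1,W]$. There are $(w+1)^{2W}$ such specifications.

Let $n_\nu$ be the number of $\ell$-cells of job $\nu$ that are contained in $\mathcal U$. Let $Z_\nu$ be their largest excess, or zero if $n_\nu=0$. By~\eqref{eq:criterion}, $\Prob[Z_\nu>z]\le n_\nu\eta_\ell e^{-\zeta z}/\ell$, and so
\begin{equation*}
\E[e^{\zeta Z_\nu/2}]\le1+n_\nu\eta_\ell/\ell .
\end{equation*}
The $Z_\nu$ are independent. Since $\ell$-cells are disjoint, $\sum_\nu n_\nu\le|\mathcal U|/\ell$. Let $y_\ell=y+1+\log_2(h/\ell)$. By Chernoff's bound,
\begin{equation}
\frac\zeta2\sum_\nu Z_\nu\le\frac{\eta_\ell|\mathcal U|}{\ell^2}+3W\ln w+y_\ell
\label{eq:tube}
\end{equation}
fails with probability at most $w^{-3W}e^{-y_\ell}$. We have $(w+1)^2/w^3\le1/2$ and $\sum_\ell e^{-y_\ell}\le e^{-y}$. Therefore, with probability at least $1-e^{-y}$, \eqref{eq:tube} holds for all $\ell$, all $W$, and all tubes. From now on we assume this event.

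\emph{3) The tube of a path.} Any path lies in the tube with
\begin{equation*}
W=\lceil\Lambda/L\rceil,\quad z_r=\lfloor f(rL)/\ell\rfloor,\quad u_r=\lceil b_{L,r}/\ell\rceil,
\end{equation*}
because $|f_L-\hat f|\le\ell$. The size of this tube satisfies
\begin{equation*}
|\mathcal U|\le L\sum_{r=1}^W(2b_{L,r}+5\ell)\le2L\sqrt{WL}\,D_L+5\ell WL .
\end{equation*}
Further, $WL\le\Lambda+L\le3w_0\Lambda$ and $\ell W\le\Lambda/w+\ell$. Each job has at most two pieces of length $\ell$, so $V_\ell\le2\ell\sum_\nu Z_\nu$. Inserting these estimates into~\eqref{eq:tube} yields
\begin{multline}
\frac\zeta4V_\ell\le2\sqrt{3w_0\Lambda}\;\eta_\ell w_\ell D_{L_\ell}+15w_0\Lambda\eta_\ell\\
+3\Lambda\frac{\ln w_\ell}{w_\ell}+\ell(3\ln w_\ell+y_\ell).
\label{eq:scale}
\end{multline}

\emph{4) Summation over the scales.} We sum the four terms of~\eqref{eq:scale} in turn. All implied constants are absolute.

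By the definition of $\Gamma$, we have $\eta_\ell w_\ell\le\frac{2}{w_0}\max\{\ell^{-1/2},K^{-1/2}\}$, and so $\sum_\ell(\eta_\ell w_\ell)^2\le12/w_0^2$. With~\eqref{eq:squares}, the Cauchy--Schwarz inequality, and $h\le\Lambda$, the first terms sum to at most $30\Lambda/\sqrt{w_0}$.

Since $\sum_\ell\eta_\ell\le\eta_0(2+K/\Gamma)\le4\eta_0$, the second terms sum to at most $60\Lambda/w_0$.

For the third terms, $w_\ell\ge w_0m_\ell\ge4$ implies
\begin{equation*}
\frac{\ln w_\ell}{w_\ell}\le\frac{\ln w_0}{w_0}\cdot\frac{1+\ln m_\ell}{m_\ell}.
\end{equation*}
The sum of $(1+\ln m_\ell)/m_\ell$ is bounded. Indeed, $\sqrt\ell$ and $\sqrt{h/\ell}$ run through geometric sequences of numbers that are at least one, and $K(1+\ln(K\ln K))/(K\ln K)$ is bounded for $K\ge2$. The third terms thus sum to $\mathcal O(\Lambda/\sqrt{w_0})$.

Finally, $w_\ell\le2w_0\sqrt{h/\ell}$ and $\sum_\ell\ell(1+\ln(h/\ell))=\mathcal O(h)$, so the last terms sum to $\mathcal O(h(\ln w_0+y))$.

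Altogether, there is an absolute constant $C_0$ such that
\begin{equation*}
\sum_\ell V_\ell\le\frac{C_0}{\zeta}\left(\frac{N+h}{\sqrt{w_0}}+h(\ln w_0+y)\right).
\end{equation*}
We choose $w_0$ so that $C_0/(\zeta\sqrt{w_0})\le\delta$.
\end{proof}

To finish the proof of Th.~\ref{th:criterion}, choose $\theta_A>0$ such that $\E[e^{\theta_A(1/\lambda-\delta-A(1,2))}]\le1$. This is possible because $1/\lambda-\delta-A(1,2)$ is bounded above and has negative mean. The maximal inequality for nonnegative supermartingales, applied as in~\cite{kingman}, shows that with probability at least $1-e^{-y}$
\begin{equation*}
A(n-N,n)\ge(1/\lambda-\delta)N-y/\theta_A
\end{equation*}
for all $N\in[0,n-1]$. Insert this bound, Lem.~\ref{lem:queued}, and Lem.~\ref{lem:solo} into~\eqref{eq:paths}. The terms in $N$ cancel, since $\rho_Q(\theta)+2\delta=1/\lambda-\delta$. Each stage contributes either $(\ln k)/\theta$ or $c$, and the remainder is at most $Ch(1+y)$. The three exceptional events have total probability at most $3e^{-y}$.\hfill$\square$

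\subsection*{Proof of Th.~\ref{th:lower}}
\emph{1) Parameters.} Let $R$ be the least power of two that is at least $(\ln h)^\beta$, and use the network of Sec.~\ref{sec:lower} with $q=1/R$. As $q\le(\ln h)^{-\beta}$, its threshold can be chosen as $x\ge x_h$. Let $v$ and $u$ be the largest powers of two with
\begin{equation*}
v\le\frac{\sqrt{\ln h}}{\ln\ln h},\qquad u\le\frac{v}{\ln\ln h},
\end{equation*}
and set $w=uv$ and $\eta=q^{d-1}/9$. Since $\beta>1/2$, for large $h$ we have $4\le u\le v\le R$. In particular, $u$ divides $R$ and $w$ divides $R^2$. Further,
\begin{equation}
\frac vu\to\infty,\qquad\eta u^2v=(\ln h)^{3/2-\beta(d-1)-o(1)}\to\infty .
\label{eq:parameters}
\end{equation}
We only use the $v^2$ even levels $p=2,4,\dots,2v^2$. Let $h'$ be the largest multiple of $R^{2v^2+2}$ that does not exceed $h$. Since $R^{2v^2+2}=h^{o(1)}$, we have $h'/h\to1$.

\emph{2) Decoupling of the levels.} We sample the mixture of Lem.~\ref{lem:patterns} as follows. For each job and each used level $p$, draw a pattern $\chi_p$, and give the job a \emph{level-$p$ mark} with probability
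\begin{equation*}
\omega_p'=\frac{\omega_p}{1-\sum_{p'<p}\omega_{p'}}\ge\omega_p ,
\end{equation*}
where the sum is over used levels. All marks and patterns are independent. A marked job takes the pattern of its \emph{lowest} marked level as its sequence $B$. An unmarked job draws $B$ from the remaining components of the mixture, with renormalized weights. The probability that a job has no mark below level $p$ is
\begin{equation}
1-\sum_{p'<p}\omega_{p'}\ge1-\frac{q^2}{1-q^2}\ge1-q .
\label{eq:unspoiled}
\end{equation}
Hence, level $p$ is taken with probability $\omega_p$, as required.

\emph{3) Construction of the path.} A \emph{rectangle} consists of $a$ consecutive stages and a real interval of length $b>0$ on the axis of job indices. We maintain a collection of rectangles and of pairs (job, block of stages) that together form a chain, ordered in both coordinates. Initially, there is one rectangle with the stages $1,\dots,h'$ and the job interval $[1,h+1]$.

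We process the used levels in decreasing order, one per round. At the start of the round for level $p$, the stages of each rectangle form a union of level-$(p+2)$ blocks. Let $\ell=R^p$. Replace each rectangle by congruent \emph{windows} of $w\ell$ stages along its diagonal. That is, cut its stages and its job interval into the same number of equal parts, and match these in order.

Consider a window with $a=w\ell$ stages and job length $b$. Divide its stages into $v$ consecutive groups, each of $u$ level-$p$ blocks. Every group lies within one level-$(p+1)$ block, as $u$ divides $R$. A job is a \emph{candidate} for group $r$, where $v/4<r\le3v/4$, if its relative position in the job interval lies in $((r-1)/v,r/v]$. A candidate is a \emph{hit} if it has a level-$p$ mark and its level-$p$ pattern selects a block in its group.

If there is no hit, keep the window as a rectangle. Otherwise, take the first hit and pair this job with its selected block. Replace the window by the two rectangles that lie before and after this pair in both coordinates. This preserves the chain, and the stages of all rectangles are now unions of level-$p$ blocks.

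\emph{4) Control of the slopes.} Let $U=\sum a$ and $\Psi=\sum a^2/b$, where the sums are over the current rectangles. Initially, $U\le h$ and $\Psi\le h$. Cutting into windows changes neither quantity.

Suppose that the chosen job of a window has relative position $s$, and that a fraction $t$ of the stages of the window precedes its block. Then $s\in[1/4,3/4]$ and $|t-s|\le1/v$. The two new rectangles contribute to $\Psi$ at most
\begin{align*}
\frac{a^2}{b}\left(\frac{t^2}{s}+\frac{(1-t)^2}{1-s}\right)&=\frac{a^2}{b}\left(1+\frac{(t-s)^2}{s(1-s)}\right)\\
&\le\frac{a^2}{b}\left(1+\frac{6}{v^2}\right).
\end{align*}
There are $v^2$ rounds, so $\Psi\le e^6h$ holds throughout, for every outcome.

\emph{5) Progress per round.} Given the earlier rounds, the candidates of a window are hits independently, each with probability $\pi=\omega_p'uq\ge\eta u/\ell$. Their number $m$ satisfies $m+1\ge b/2$. Since $(m+1)\pi(1-\pi)^m$ is a binomial probability, it is at most one. The probability of no hit is therefore
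\begin{equation*}
(1-\pi)^m\le\frac{2}{\pi b}\le\frac{2}{\eta uw}\cdot\frac ab .
\end{equation*}
A hit removes $a/w$ stages from the rectangles. Summing over the windows, the value $U'$ of $U$ after the round satisfies
\begin{equation*}
\E[U'\mid\text{earlier rounds}]\le\Bigl(1-\frac1w\Bigr)U+\frac1w\cdot\frac{2\Psi}{\eta uw}.
\end{equation*}
We iterate over the $v^2$ rounds and use $w=uv$ and~\eqref{eq:parameters}. The final value of $U$ satisfies
\begin{equation*}
\frac{\E[U]}{h}\le e^{-v/u}+\frac{2e^6}{\eta u^2v}\to0 .
\end{equation*}

\emph{6) Conclusion.} The pairs assign $h'-U$ stages to jobs in non-decreasing order. Extend this assignment to a sequence $1\le m^1\le\dots\le m^h\le h+1$ by giving each remaining stage the job of the preceding stage, or job 1 if there is none. Let $\Phi_h$ be the fraction of stages $j$ at which job $m^j$ has $B^j=1$.

The choices in the round for level $p$ depend only on marks and patterns of levels $p$ and above. Given these, a chosen job has no lower mark with probability at least $1-q$ by~\eqref{eq:unspoiled}. In that case, its sequence $B$ equals one on the whole block that is paired with it. Thus
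\begin{equation*}
\E[\Phi_h]\ge(1-q)\,\frac{h'-\E[U]}{h}\to1 .
\end{equation*}
Since $B^j=1$ implies $M^j>x_h$, \eqref{eq:chain} gives $T(h+1)\ge hx_h\Phi_h-A(1,h+1)$. The construction of $\Phi_h$ involves neither $k$ nor the stage vector distribution.\hfill$\square$

\end{document}
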